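# A SHORT CONVERGENCE PROOF FOR A VISCOSITY METHOD FOR QUASI VARIATIONAL INCLUSION AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Petrot, Wangkeeree and Kumam proved that a viscosity iteration in a real Hilbert space converges strongly to a point that is both a fixed point of a nonexpansive mapping and a zero of the sum of an $\alpha$-inverse-strongly monotone mapping and a maximal monotone mapping. They assume that such a point exists, that the step size lies in $(0,2\alpha)$, that the viscosity weights tend to zero and have divergent sum, and that the weights of the current iterate eventually stay away from $0$ and $1$. We give a short, self-contained proof under the same assumptions. It rests on a penalty inequality that holds at every point of the space. No boundedness estimate, asymptotic regularity or subsequence of the iterates is needed.

**Key Words and Phrases**: Viscosity approximation, variational inclusion, nonexpansive mapping, fixed point, penalty inequality.

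**2020 Mathematics Subject Classification**: 47J25, 47H05, 47H09, 47H10.

## 1. Introduction

Throughout, $H$ is a real Hilbert space. Given $A:H\to H$ and $M:H\to 2^H$, the *quasi variational inclusion problem* asks for a point $u$ with

$$0\in Au+Mu. \tag{1.1}$$

We write $VI(H,A,M)$ for its solution set and $F(S)$ for the fixed point set of a mapping $S$. Two special cases are familiar.

(I) For $A=0$, the solutions are the zeros of $M$.

(II) For the normal cone mapping $M$ of a nonempty closed convex set $C$, the solutions form the set

$$VI(C,A)=\{u\in C:\langle Au,v-u\rangle\ge0\text{ for all }v\in C\}.$$

In 1967, Halpern [11] approximated fixed points of a nonexpansive mapping $S$ by averaging $Sx_n$ with a fixed anchor. In 2000, Moudafi [13] replaced the anchor by a contraction $f$, which leads to the viscosity method

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Sx_n.$$

Anchored schemes for $F(S)\cap VI(C,A)$ and for $F(S)\cap VI(H,A,M)$ were studied by Yao and Yao [21] and by Zhang, Lee and Chan [22], respectively. In 2011, Petrot, Wangkeeree and Kumam [14, Theorem 3.1] proved strong convergence, under the hypotheses of Theorem 3.1 below, of the scheme

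$$\begin{cases}y_n=J_M^\lambda(x_n-\lambda Ax_n),\\ x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nSJ_M^\lambda(y_n-\lambda Ay_n),\end{cases} \tag{1.2}$$

where $J_M^\lambda=(I+\lambda M)^{-1}$.

A standard argument (Lemma 2.1) rewrites (1.2) as

$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nUx_n \tag{1.3}$$

with a single nonexpansive mapping $U$. If $p$ is the expected limit, the difficulty is to control the term $\langle f(p)-p,x_n-p\rangle$. The proofs known to us first bound the iterates and then follow one of three routes.

The first route proves $x_{n+1}-x_n\to0$ by Suzuki's lemma [17], passes to weak cluster points of the iterates, and ends with a lemma on real sequences such as Xu's [19]. It is taken in [14], [18] and [21].

The second route, due to Maingé [12], selects indices at which $\|x_n-p\|$ fails to decrease. It proves that the residual $x_n-Ux_n$ vanishes along them, and then returns to the full sequence. See Saejung [15] and Aoyama and Toyoda [1]. The selection can be packaged in a lemma on real sequences, as by Saejung and Yotkaew [16]. A related lemma is used in the recent work [3].

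The third route is the closest to ours. It keeps the squared residual, divided by $\alpha_n$, in the error term of Xu's lemma. One shows that the upper limit of this term is finite, and examines the iterates along a subsequence attaining it. See, for instance, [20].

In this paper we control the difficult term before looking at the iteration. For all $c,\varepsilon>0$ there is a constant $K$ such that

$$2\langle f(p)-p,x-p\rangle\le\varepsilon+c\|x-p\|^2+K\|x-Ux\|^2\quad\text{for every }x\in H. \tag{1.4}$$

The proof takes a few lines and is our only use of compactness. One step of (1.3) gains enough to absorb both quadratic terms in (1.4). What remains is a linear recursion with a constant error, which can be iterated directly. Thus we need no bound on the iterates, no estimate of $x_{n+1}-x_n$, no proof that their residuals vanish, and no selection of indices. The lemmas of Suzuki, Maingé and Saejung–Yotkaew are neither cited in the proof nor reproved.

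The idea of absorbing a normal vector term by a penalty is familiar from Attouch and Czarnecki [2] and Boţ and Csetnek [5], who impose an integrability or summability hypothesis on the resulting error. Inequality (1.4) needs no additional hypothesis. Its proof combines the pattern of Ehrling's lemma with the weak limit argument that goes back to Browder [6] and is common to the three routes above. Our contribution is the proof built on (1.4). We do not claim the convergence statements as new.

## 2. Preliminaries

Let $C$ be a nonempty closed convex subset of $H$. For Theorem 3.1 only $C=H$ is needed. The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence.

A mapping is *nonexpansive* if it is Lipschitz with constant $1$, and a *contraction* if it is Lipschitz with a constant $k\in[0,1)$. For $\alpha>0$, a mapping $A$ is *$\alpha$-inverse-strongly monotone* if

$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$$

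for all $x,y$ in its domain. A mapping $M:H\to2^H$ is *monotone* if $\langle u-v,x-y\rangle\ge0$ whenever $u\in Mx$ and $v\in My$. It is *maximal monotone* if, in addition, it has no proper monotone extension. In that case, by Minty's theorem, $J_M^\lambda$ is single-valued and defined on all of $H$ for every $\lambda>0$.

The metric projection $P_C$ is nonexpansive, and for $p\in C$ and $x\in H$,

$$p=P_Cx\iff\langle x-p,z-p\rangle\le0\ \text{ for all }z\in C. \tag{2.1}$$

Besides these textbook facts (see [4]), we use Banach's contraction principle, the weak closedness of $C$, and the existence of a weakly convergent subsequence in every bounded sequence.

If $s_1,s_2,s_3\ge0$ have sum $1$, then for all $v_1,v_2,v_3\in H$,

$$\Big\|\sum_i s_iv_i\Big\|^2\le\sum_i s_i\|v_i\|^2-s_2s_3\|v_2-v_3\|^2. \tag{2.2}$$

Indeed, expanding the square and substituting $2\langle v_i,v_j\rangle=\|v_i\|^2+\|v_j\|^2-\|v_i-v_j\|^2$ shows that the left side equals $\sum_is_i\|v_i\|^2-\sum_{i<j}s_is_j\|v_i-v_j\|^2$.

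The next two lemmas are classical. The first is an instance of the theory of Bruck and Reich [9], and the second contains Browder's demiclosedness principle [7]; see also [4, 10]. We include their proofs so that the whole argument is visible.

**Lemma 2.1.** *Let $A:H\to H$ be $\alpha$-inverse-strongly monotone, $M:H\to2^H$ maximal monotone and $S:H\to H$ nonexpansive, with $\Omega=F(S)\cap VI(H,A,M)\neq\emptyset$. Let $0<\lambda<2\alpha$ and $T=J_M^\lambda(I-\lambda A)$. Then, for each integer $m\ge1$, the mapping $ST^m$ is nonexpansive and $F(ST^m)=\Omega$.*

*Proof.* The point $Tx$ is characterized by $x-\lambda Ax-Tx\in\lambda M(Tx)$. Hence $F(T)=VI(H,A,M)$. For $x,y\in H$ put $h=x-y$, $g=Tx-Ty$ and $a=Ax-Ay$. Monotonicity of $M$ gives

$$\langle h-\lambda a-g,g\rangle\ge0, \tag{2.3}$$

and therefore

$$\|g\|^2+\|h-\lambda a-g\|^2\le\|h-\lambda a\|^2\le\|h\|^2-\lambda(2\alpha-\lambda)\|a\|^2.$$

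Thus $\|g\|\le\|h\|$, and equality forces $a=0$ and $g=h$. In particular, $T$ and $ST^m$ are nonexpansive.

Clearly $\Omega\subset F(ST^m)$. Conversely, let $x=ST^mx$ and choose $q\in\Omega$. Then

$$\|x-q\|=\|ST^mx-ST^mq\|\le\|Tx-Tq\|\le\|x-q\|.$$

The equality case gives $Tx-Tq=x-q$. So $Tx=x$, and then $Sx=ST^mx=x$. $\square$

**Lemma 2.2.** *Let $U:C\to C$ be nonexpansive. Then $F(U)$ is closed and convex. If $\{u_j\}\subset C$ is bounded, $u_j\rightharpoonup z$ and $u_j-Uu_j\to0$, then $z\in F(U)$.*

*Proof.* Put $B=I-U$. Expanding $\|(x-z)-(Bx-Bz)\|^2\le\|x-z\|^2$ gives

$$\|Bx-Bz\|^2\le2\langle Bx-Bz,x-z\rangle\qquad(x,z\in C). \tag{2.4}$$

Hence a point $z\in C$ is fixed if and only if $\|Bx\|^2\le2\langle Bx,x-z\rangle$ for all $x\in C$; for sufficiency, take $x=z$. Each of these conditions on $z$ defines a closed convex set, which proves the first assertion. For the second, note that $z\in C$, take $x=u_j$ in (2.4), and pass to the limit to get $\|Bz\|^2\le0$. $\square$

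We now prove the penalty inequality.

**Lemma 2.3.** *Let $U:C\to C$ be nonexpansive, and let $p,w\in H$ satisfy $\langle w,z-p\rangle\le0$ for all $z\in F(U)$. For any $c,\varepsilon>0$ there is $K>0$ such that*

$$2\langle w,x-p\rangle\le\varepsilon+c\|x-p\|^2+K\|x-Ux\|^2\quad\text{for all }x\in C. \tag{2.5}$$

*Proof.* Otherwise, for every integer $j\ge1$ there is $u_j\in C$ with

$$\varepsilon+c\|u_j-p\|^2+j\|u_j-Uu_j\|^2<2\langle w,u_j-p\rangle.$$

Keeping only the second term on the left gives $\|u_j-p\|\le2\|w\|/c$. The right side is therefore bounded, and the third term gives $u_j-Uu_j\to0$. A subsequence of $\{u_j\}$ converges weakly, and its limit $z$ lies in $F(U)$ by Lemma 2.2. The first term now gives $\varepsilon\le2\langle w,z-p\rangle\le0$, a contradiction. $\square$

## 3. Main results

The following is [14, Theorem 3.1], with a misprinted sign in the variational inequality corrected (see Remark 3.4).

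**Theorem 3.1.** *Let $A:H\to H$ be $\alpha$-inverse-strongly monotone, $M:H\to2^H$ maximal monotone, $S:H\to H$ nonexpansive and $f:H\to H$ a contraction. Assume that $\Omega=F(S)\cap VI(H,A,M)\ne\emptyset$ and $0<\lambda<2\alpha$. Let $\{\alpha_n\},\{\beta_n\},\{\gamma_n\}\subset[0,1]$ satisfy*

(i) $\alpha_n+\beta_n+\gamma_n=1$,

(ii) $\alpha_n\to0$ *and* $\sum_n\alpha_n=\infty$,

(iii) $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$.

*Then, for every $x_0\in H$, the sequence $\{x_n\}$ defined by (1.2) converges strongly to the unique $p\in\Omega$ such that*

$$\langle f(p)-p,z-p\rangle\le0\quad\text{for all }z\in\Omega, \tag{3.1}$$

*that is, to the unique solution of $p=P_\Omega f(p)$.*

*Proof.* By Lemma 2.1, the iteration has the form (1.3), where $U=ST^2$ is nonexpansive and $F(U)=\Omega$. By (i)–(iii) we have $\liminf_n\beta_n\gamma_n>0$. From now on we consider only $n$ so large that $\beta_n\gamma_n>0$. Then

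$$\frac{\alpha_n}{\beta_n\gamma_n}\to0,\qquad\text{and so}\qquad t_n:=\frac{\alpha_n}{\beta_n}\to0. \tag{3.2}$$

The set $F(U)$ is closed and convex by Lemma 2.2. The contraction $P_{F(U)}f$ has a unique fixed point $p$, which by (2.1) is the unique solution of (3.1) in $F(U)$. Let $k\in[0,1)$ be a Lipschitz constant of $f$, and put

$$c=\tfrac12(1-k^2),\qquad w=f(p)-p,\qquad d_n=\|x_n-p\|^2.$$

Since $\beta_nt_n=\alpha_n$, we can write (1.3) as

$$x_{n+1}-p=\alpha_n\big(f(x_n)-f(p)\big)+\beta_n(x_n-p+t_nw)+\gamma_n(Ux_n-p).$$

Apply (2.2). Then expand the second term, and use $\|u+v\|^2\ge\frac12\|u\|^2-\|v\|^2$ in the last:

$$\begin{aligned}
d_{n+1}&\le\alpha_nk^2d_n+\beta_n\|x_n-p+t_nw\|^2+\gamma_nd_n-\beta_n\gamma_n\|x_n-Ux_n+t_nw\|^2\\
&\le(1-2c\alpha_n)d_n+2\alpha_n\langle w,x_n-p\rangle-\tfrac12\beta_n\gamma_n\|x_n-Ux_n\|^2+2\alpha_nt_n\|w\|^2.
\end{aligned}$$

Fix $\varepsilon>0$. By (3.1), Lemma 2.3 applies. Inserting (2.5) with $x=x_n$ gives

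$$d_{n+1}\le(1-c\alpha_n)d_n+\alpha_n\big(\varepsilon+2t_n\|w\|^2\big)+\big(K\alpha_n-\tfrac12\beta_n\gamma_n\big)\|x_n-Ux_n\|^2.$$

By (3.2), there is $N$ such that $K\alpha_n\le\frac12\beta_n\gamma_n$ and $2t_n\|w\|^2\le\varepsilon$ for all $n\ge N$. For these $n$ we obtain $d_{n+1}\le(1-c\alpha_n)d_n+2\varepsilon\alpha_n$, that is,

$$d_{n+1}-\frac{2\varepsilon}{c}\le(1-c\alpha_n)\Big(d_n-\frac{2\varepsilon}{c}\Big).$$

The factors $1-c\alpha_n$ are positive, so

$$d_n\le\frac{2\varepsilon}{c}+d_N\prod_{j=N}^{n-1}(1-c\alpha_j)\qquad(n>N).$$

The product tends to $0$ because $\sum_j\alpha_j=\infty$. Hence $\limsup_nd_n\le2\varepsilon/c$. Since $\varepsilon$ is arbitrary, $x_n\to p$. $\square$

The proof used less than was assumed, and we record what it gives.

**Theorem 3.2.** *Let $U:C\to C$ be nonexpansive with $F(U)\ne\emptyset$, and let $f:C\to C$ be a contraction. Let $\alpha_n,\beta_n,\gamma_n\in[0,1]$ have sum $1$ for each $n$. Assume that $\beta_n\gamma_n>0$ for all large $n$, and that*

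$$\sum_n\alpha_n=\infty,\qquad\frac{\alpha_n}{\beta_n\gamma_n}\to0.$$

*Then, for every $x_0\in C$, the sequence (1.3) converges strongly to the unique solution of $p=P_{F(U)}f(p)$.*

*Proof.* The iterates stay in $C$ by convexity, and (3.2) holds by assumption. The part of the preceding proof that follows (3.2) applies unchanged, with $\Omega=F(U)$. $\square$

**Corollary 3.3.** *Under the hypotheses of Theorem 3.1, the sequence defined by $x_0\in H$ and*

$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nSJ_M^\lambda(x_n-\lambda Ax_n)$$

*converges strongly to the same point $p$. If $f$ is constant with value $u$, then $p=P_\Omega u$.*

*Proof.* Use Lemma 2.1 with $m=1$, and Theorem 3.2 with $C=H$ and $U=ST$. $\square$

**Remark 3.4.** (a) Formula (3.2) of [14] is printed with $p-z$ in place of the factor $z-p$ in our (3.1). The sign used here is the one equivalent to the projection equation stated in that theorem, and it is the one used in its proof. The printed sign cannot hold. Take $H=\mathbb R$, $A=M=0$, $S=P_{[0,1]}$ and $f\equiv2$. The limit is $p=1$, and the printed inequality at $z=0$ reads $1\le0$.

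(b) In [14, Theorem 3.1] the step size satisfies $0<a<\lambda\le b<2\alpha$ for some $a,b$, which is the same as $0<\lambda<2\alpha$. The endpoint $\lambda=2\alpha$ must be excluded from both Theorem 3.1 and Corollary 3.3, although the wording of [14, Theorem 3.2] admits it. Take $H=\mathbb R$, $A=I$, $\alpha=1$, $M=0$, $\lambda=2$ and $S=(-1)^mI$, where $m\in\{1,2\}$. Then $T=-I$, $ST^m=I$ and $\Omega=\{0\}$. With $f\equiv1$ and $x_0=1$, every iterate equals $1$.

## 4. Applications

The two problems treated as applications in [14] are covered by Theorem 3.2. The first is the classical variational inequality.

**Theorem 4.1.** *Let $A:C\to H$ be $\alpha$-inverse-strongly monotone, $S:C\to C$ nonexpansive and $f:C\to C$ a contraction. Assume that $\Omega=F(S)\cap VI(C,A)\neq\emptyset$, that $0<\lambda<2\alpha$, and that the weights are as in Theorem 3.1. Then the sequence defined by $x_0\in C$ and*

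$$\begin{cases}y_n=P_C(x_n-\lambda Ax_n),\\ x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nSP_C(y_n-\lambda Ay_n)\end{cases}$$

*converges strongly to the unique solution of $p=P_\Omega f(p)$.*

*Proof.* Let $T=P_C(I-\lambda A):C\to C$. By (2.1), $F(T)=VI(C,A)$. For $x,y\in C$, (2.1) also gives

$$\langle x-\lambda Ax-Tx,Tx-Ty\rangle\ge0,\qquad\langle y-\lambda Ay-Ty,Ty-Tx\rangle\ge0.$$

The sum of these inequalities is (2.3). The rest of the proof of Lemma 2.1 shows that $U=ST^2$ is nonexpansive with $F(U)=\Omega$. Now apply Theorem 3.2. $\square$

The second application concerns the strict pseudocontractions of Browder and Petryshyn [8].

**Definition 4.2.** Let $0\le\kappa<1$. A mapping $V:C\to C$ is *$\kappa$-strictly pseudocontractive* if, for all $x,y\in C$,

$$\|Vx-Vy\|^2\le\|x-y\|^2+\kappa\|(I-V)x-(I-V)y\|^2. \tag{4.1}$$

**Theorem 4.3.** *Let $V:C\to C$ be $\kappa$-strictly pseudocontractive, $S:C\to C$ nonexpansive and $f:C\to C$ a contraction. Assume that $\Omega=F(S)\cap F(V)\ne\emptyset$, that $0<\lambda<1-\kappa$, and that the weights are as in Theorem 3.1. Then the sequence defined by $x_0\in C$ and*

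$$\begin{cases}y_n=(1-\lambda)x_n+\lambda Vx_n,\\ x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nS\big((1-\lambda)y_n+\lambda Vy_n\big)\end{cases}$$

*converges strongly to the unique solution of $p=P_\Omega f(p)$.*

*Proof.* Put $A=I-V$. Expanding the left side of (4.1) gives

$$2\langle Ax-Ay,x-y\rangle\ge(1-\kappa)\|Ax-Ay\|^2,$$

so $A$ is $\frac{1-\kappa}{2}$-inverse-strongly monotone. By convexity, $I-\lambda A=(1-\lambda)I+\lambda V$ maps $C$ into itself. It therefore equals $P_C(I-\lambda A)$, and comparing fixed point sets gives $VI(C,A)=F(V)$. Theorem 4.1 completes the proof. $\square$
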